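# Decomposition of approximately convex functions in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** It is proved that, for every $\eta\in(0,1)$, an $\varepsilon$-convex function (in the sense of Páles) on an open convex subset of $\mathbb R^n$ is a locally finite maximum of functions $\langle q,\cdot\rangle+h_q$, where each $h_q$ is $C(n,\eta)\varepsilon$-Lipschitz and each $h_q-h_{q'}$ is $\eta|q-q'|$-Lipschitz. The value $\eta=0$ would give a decomposition into a convex and a Lipschitz function, as in Páles' theorem on the line. For $n\ge2$ this value is excluded, and $C(n,\eta)$ must grow at least like $1/\eta$. It follows from the representation that the gradient of an $\varepsilon$-convex function lies, wherever it exists, within $C(n,\eta)\varepsilon$ of a piecewise constant map of locally bounded variation which is monotone up to the angle $\arcsin\eta$. Both properties yield local characterizations of the lower-$C^1$ functions on $\mathbb R^n$.

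## 1 Introduction

A real function $f$ on an open convex set $U\subseteq\mathbb R^n$ is *$(\varepsilon,\delta)$-convex* ([17]) if

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)|x-y|+\delta \tag{1}$$

for all $x,y\in U$ and $t\in[0,1]$. When $\delta=0$ it is called *$\varepsilon$-convex*. Following Ngai, Luc & Théra [15], a function is *approximately convex at $x_0$* if, for each $\varepsilon>0$, it is $\varepsilon$-convex on some ball around $x_0$.

Daniilidis & Georgiev [4] proved that approximate convexity of a locally Lipschitz function amounts to submonotonicity of its Clarke subdifferential. In $\mathbb R^n$ it therefore describes Spingarn's lower-$C^1$ functions [20]. They also pointed to a gap in the theory. A lower-$C^2$ function is locally a convex function minus a quadratic ([19], [21]), and Páles [17] showed that an $\varepsilon$-convex function of one variable is a convex function plus a Lipschitz function. Whether a characterization of this kind exists in several variables was left open in [4].

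We answer this question by means of the following notion, in which $\operatorname{Lip}$ denotes the least Lipschitz constant.

**Definition 1** *Let $a,\eta\ge0$. An $(a,\eta)$-decomposition of $f:U\to\mathbb R$ consists of a set $Q\subseteq\mathbb R^n$ and functions $h_q:U\to\mathbb R$, $q\in Q$, such that*

$$f(x)=\max_{q\in Q}\,\{\langle q,x\rangle+h_q(x)\}\qquad(x\in U), \tag{2}$$

$$\operatorname{Lip}h_q\le a,\qquad \operatorname{Lip}(h_q-h_{q'})\le\eta\,|q-q'|\qquad(q,q'\in Q). \tag{3}$$

If $\eta=0$, the functions $h_q$ differ by constants. Thus $f$ has an $(a,0)$-decomposition exactly when it is the sum of a convex and an $a$-Lipschitz function.

The main result (Theorem 3) states that, in every finite dimension and for every $\eta\in(0,1)$, an $\varepsilon$-convex function has a $(C(n,\eta)\varepsilon,\eta)$-decomposition. The constant depends neither on the domain nor on the size of the gradient. For $n\ge2$ the endpoint $\eta=0$ fails, both globally and locally (Section 4). So Páles' theorem does not extend literally, but it does extend after an arbitrarily small relaxation.

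The second inequality in (3) is what carries monotonicity.

**Definition 2** *Let $0\le\eta<1$. A map $S:U\to\mathbb R^n$ is $\eta$-almost monotone if*

$$\langle S(x)-S(y),x-y\rangle\ge-\eta\,|S(x)-S(y)|\,|x-y|\qquad(x,y\in U). \tag{4}$$

This is the inequality defining $\delta$-monotone maps ([11]), taken with a negative parameter. The corresponding differential inclusion is studied in [12]. Unlike the inequality defining submonotonicity, (4) is homogeneous in $S$, so it constrains small increments as strongly as large ones. On the line it simply says that $S$ is nondecreasing.

We show that the gradient of an $\varepsilon$-convex function is uniformly within $C(n,\eta)\varepsilon$ of an $\eta$-almost monotone map, whose variation obeys an estimate of the type known for convex gradients (Theorem 9). The two maps are compared at the same point, so large jumps of the gradient are reproduced exactly where they occur. For $n=1$, integration gives back Páles' decomposition, with a larger constant. Localization gives the characterizations of lower-$C^1$ functions (Corollary 10).

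Later work on approximate convexity includes subdifferential criteria [16], representations as suprema of smooth functions ([5], [6]), and one-dimensional decompositions of Jordan type [13]. The representations in [5] and [6] control each function in the supremum, but they give no estimate like (3) for differences. The bare failure of $\eta=0$ is close to known facts: the singular sets of convex functions [22] are more regular than those of semiconvex functions with a general modulus [7]. A related obstruction appears, in dual form, in martingale transport ([2], [10]). To our knowledge, no positive result like Theorem 3 was available for $n\ge2$.

The proof starts from the $\varepsilon$-conjugate of [14], [15]. It provides minorants $\langle q,\cdot\rangle+h_q$ of $f$ with a prescribed bound $b$ on $\operatorname{Lip}h_q$. Let $q$ run over a lattice. If $b$ is comparable to the mesh, the maximum of the minorants can be made equal to $f$, but (3) is obtained only with $\eta\ge1$. If $b$ is much smaller than the mesh, then $\eta$ is small, but the maximum in general misses $f$. We start from the second situation and close the gap in $n$ steps. These use Whitney-type coverings and a descending induction on dimension, reminiscent of arguments for Lipschitz selections [8].

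## 2 Decomposition of ε-convex functions

Throughout, $U$ is a nonempty open convex subset of $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm. We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, $t_+=\max\{t,0\}$, and $\partial f$ for the Clarke subdifferential [3].

**Theorem 3** *For each $n\ge1$ there is a constant $C_n$ with the following property. If $\varepsilon>0$, $0<\eta<1$ and $f:U\to\mathbb R$ is $\varepsilon$-convex, then $f$ has an $(a,\eta)$-decomposition with*

$$a=C_n\,\eta^{\,2-3n}\,\varepsilon .$$

*The set $Q$ can be taken in a lattice, and on each compact subset of $U$ only finitely many indices attain the maximum in (2).*

*Conversely, a function with an $(a,\eta)$-decomposition is $2a$-convex.*

We need two lemmas and a proposition. The first lemma collects standard facts (compare [14], [15], [17]).

**Lemma 4** *Let $f:U\to\mathbb R$ be $(\varepsilon,\delta)$-convex.*

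*(i) For every convex combination $x=\sum_{i=0}^m\lambda_ix_i$ of points of $U$,*

$$f(x)\le\sum_i\lambda_if(x_i)+m\varepsilon\sum_i\lambda_i|x_i-x|+m\delta .$$

*(ii) If $\delta=0$, then $f$ is locally Lipschitz and*

$$f(y)\ge f(x)+\langle p,y-x\rangle-\varepsilon|y-x|\qquad(x,y\in U,\ p\in\partial f(x)). \tag{5}$$

**Proof.** (i) We argue by induction on $m$, and may assume $\lambda_0<1$. Write $x=\lambda_0x_0+(1-\lambda_0)x'$. The error in (1) for this combination is $\varepsilon\lambda_0|x_0-x|+\delta$. Since $(1-\lambda_0)|x-x'|=\lambda_0|x_0-x|$, we have

$$\sum_{i\ge1}\lambda_i|x_i-x'|\le\sum_{i\ge0}\lambda_i|x_i-x|.$$

The induction hypothesis at $x'$ now gives the assertion.

(ii) By (i), $f$ is bounded above on simplices, hence locally. By (1) with $t=1/2$, it is then locally bounded below. Suppose $|f|\le M$ on $B(x_0,2r)\subseteq U$, and let $x\ne y$ lie in $B(x_0,r)$. Prolong $[x,y]$ beyond $y$ by the length $r$ and apply (1) on the longer segment. This gives $f(y)-f(x)\le(2M/r+\varepsilon)|y-x|$.

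Finally, fix $x,y\in U$. For $z$ near $x$ and $0<t<1$, relation (1) gives

$$\frac{f(z+t(y-x))-f(z)}t\le f(z+y-x)-f(z)+\varepsilon|y-x|.$$

Taking the upper limit as $z\to x$ and $t\to0$ yields (5). $\square$

Until the end of the proof of Theorem 3, let $f$ be $1$-convex on $U$, and let $\Omega\subset U$ be a compact convex set with nonempty interior. For $x\in\Omega$, $q\in\mathbb R^n$ and $b>0$, put

$$H_b(x,q)=\max_{y\in\Omega}\,\{f(x)+\langle q,y-x\rangle-f(y)-b|y-x|\},\qquad H=H_2 .$$

This nonnegative quantity measures the failure of $q$ to be an approximate subgradient at $x$. For a compact set $D\subset\mathbb R^n$ we write $H(x,D)=\max_{p\in D}H(x,p)$.

**Lemma 5** *Let $x,y\in\Omega$ and $p,q\in\mathbb R^n$.*

*(i) $H(x,\cdot)$ is convex, is Lipschitz with constant $\operatorname{diam}\Omega$, and vanishes on $\partial f(x)$.*

*(ii) $f-H_b(\cdot,q)$ is a minorant of $f$ on $\Omega$, and it differs from $\langle q,\cdot\rangle$ by a $b$-Lipschitz function.*

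*(iii) If $|p-q|\le b-2$, then $H_b(x,q)\le H(x,p)$.*

*(iv) $H(x,q)\le H(y,q)+H(x,p)+(|p-q|+4)|x-y|$.*

*(v) $\min\{H(x,p'):|p'-q|\le b\}\le H_b(x,q)$.*

**Proof.** Assertions (i) and (iii) follow from the definition and (5). For (ii), observe that

$$f(x)-H_b(x,q)-\langle q,x\rangle=\min_{y\in\Omega}\{f(y)-\langle q,y\rangle+b|x-y|\}.$$

For (iv), let $z\in\Omega$. The expression $f(x)+\langle q,z-x\rangle-f(z)-2|z-x|$ is the sum of the three terms

$$f(y)+\langle q,z-y\rangle-f(z)-2|z-y|,$$
$$f(x)+\langle p,y-x\rangle-f(y)-2|y-x|,$$
$$\langle q-p,y-x\rangle+2\big(|z-y|+|y-x|-|z-x|\big).$$

These are bounded by the three terms on the right of (iv).

For (v), let $\pi$ range over the probability measures on $\Omega$, and let $\bar y$ denote the barycenter of $\pi$. By the minimax theorem, the left side of (v) equals

$$\max_\pi\Big\{f(x)+\langle q,\bar y-x\rangle-b|\bar y-x|-\int f\,d\pi-2\int|y-x|\,d\pi(y)\Big\}.$$

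By (5) at $\bar y$,

$$\int f\,d\pi\ge f(\bar y)-\int|y-\bar y|\,d\pi\ge f(\bar y)-2\int|y-x|\,d\pi .$$

Hence the maximum is at most $H_b(x,q)$. $\square$

Fix $\nu\in(0,1)$ and set $\Lambda=(4/\nu)\mathbb Z^n$. By a *$k$-disc* we mean a closed ball in a $k$-dimensional affine subspace of $\mathbb R^n$.

**Definition 6** *A family of functions $u_q=\langle q,\cdot\rangle+h_q$ on $\Omega$, indexed by $q\in\Lambda$, is of type $(k,\alpha,K,\mu)$ if:*

*(a) $u_q\le f$ and $\operatorname{Lip}h_q\le K\alpha$ for all $q$;*

*(b) $\operatorname{Lip}(h_q-h_{q'})\le\mu|q-q'|$ for all $q,q'$;*

*(c) for every $x\in\Omega$ and every $k$-disc $D$ of radius $\alpha$, some $q\in\Lambda$ within distance $K\alpha$ of the center of $D$ satisfies*

$$f(x)-u_q(x)\le K\,H(x,D).$$

In particular, such a family touches $f$ at every point where $\partial f$ contains a $k$-disc of radius $\alpha$. The central step is to lower $k$ at a small cost in $\mu$.

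**Proposition 7** *Let $1\le k<n$ and $\alpha,K\ge1$. If there is a family of type $(k+1,\alpha,K,\mu)$, then there is a family of type $(k,\beta,10K,\mu+\nu)$, where $\beta=c_nK\alpha\nu^{-3}$ and $c_n\ge1$ depends only on $n$.*

**Proof.** Let $(u_q)$ be the given family. Set $N=\big(25(32\sqrt n+1)\big)^n$ and

$$\rho=\frac{10^7KN\alpha}{\nu^2},\quad r=6\rho,\quad s=\frac{80r}\nu,\quad\beta=20Ns,\quad L=\frac{\nu r}8,\quad\theta=\frac\alpha\rho .$$

Then $\beta$ has the required form. Since $\theta\beta=9600N\alpha/\nu$, we have

$$\theta\le\tfrac12,\qquad K\alpha\le\rho,\qquad 400K\theta\beta\le L\le\rho . \tag{6}$$

*Step 1. Points at which an improvement is needed.* Consider the grid $\frac{\beta}{4\sqrt n}\mathbb Z^n$. For a grid point $w$, put $W_w=\overline B(w,2\beta)$. A $k$-disc of radius $\beta$ is *attached* to $w$ if its center is within $\beta/8$ of $w$. Every such disc is attached to some $w$, and it then lies in $W_w$. For $x\in\Omega$ define

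$$t_w(x)=\min\{H(x,\Delta):\ \Delta\subseteq W_w\text{ is a }(k+1)\text{-disc of radius }\rho\},\qquad R_w(x)=\frac{t_w(x)}{100\beta}.$$

The minimum exists by compactness. Let $E_w$ be the set of $x\in\Omega$ such that $H(x,D)<t_w(x)/10$ for some disc $D$ attached to $w$.

Let $x\in E_w$, and let $p$ be the center of such a disc. Lemma 5(iv) gives

$$H(x,q)\le H(y,q)+\tfrac1{10}t_w(x)+5\beta|x-y|\qquad(y\in\Omega,\ q\in W_w). \tag{7}$$

Applying this on a disc that realizes $t_w(y)$, we obtain

$$\tfrac9{10}R_w(x)\le R_w(y)+\tfrac1{20}|x-y|\qquad(x\in E_w,\ y\in\Omega). \tag{8}$$

Testing with a $(k+1)$-disc centered at $p$ gives $0<t_w(x)\le t_w(x)/10+\rho\operatorname{diam}\Omega$. So the numbers $R_w(x)$, for $x\in E_w$, are positive and bounded independently of $w$ and $x$.

Choose a maximal set $X_w\subseteq E_w$ whose distinct points satisfy

$$|x-x'|>\tfrac12\min\{R_w(x),R_w(x')\}.$$

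By maximality, for each $y\in E_w$ there is $x\in X_w$ with $|x-y|\le R_w(x)/2$.

For $z\in\Omega$, the set $Y=\{x\in X_w:|x-z|\le3R_w(x)\}$ has at most $25^n$ elements. Indeed, if $x,x'\in Y$ and $R_w(x')\le R_w(x)$, then $|x-x'|\le6R_w(x)$, and (8) gives $R_w(x')\ge R_w(x)/2$. With $R^*=\sup_YR_w$, the points of $Y$ therefore lie in $\overline B(z,3R^*)$ and are more than $R^*/4$ apart. The bound follows by comparing volumes.

Let $I$ be the set of pairs $i=(w_i,x_i)$ with $x_i\in X_{w_i}$. Write

$$t_i=t_{w_i}(x_i),\qquad R_i=R_{w_i}(x_i),\qquad B_i=\Omega\cap B(x_i,R_i).$$

At most $(32\sqrt n+1)^n$ grid points lie within $4\beta$ of a given one. Hence, for every grid point $w$ and every $z\in\Omega$,

$$\#\{j\in I:\ |w_j-w|\le4\beta,\ |x_j-z|\le3R_j\}\le N. \tag{9}$$

*Step 2. Disjoint boxes.* We choose points $p_i\in\mathbb R^n$ with

$$|p_i-w_i|\le\beta/4,\qquad H(x_i,p_i)<t_i/10, \tag{10}$$

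such that the boxes $B_i\times B(p_i,s)$ are pairwise disjoint.

Since the radii are bounded, we can group them dyadically and well-order $I$ so that $R_j\ge R_i/2$ whenever $j$ precedes $i$. Suppose $p_j$ has been chosen for all $j$ preceding $i$. Take a disc attached to $w_i$ that witnesses $x_i\in E_{w_i}$. As $k\ge1$, it contains a segment of length $\beta/4$ with the same center, and every point of this segment satisfies (10).

We must avoid the balls $B(p_j,2s)$ for those preceding $j$ with $B_j\cap B_i\ne\emptyset$. Such $j$ satisfy $|x_j-x_i|\le3R_j$, and the ball can meet the segment only if $|w_j-w_i|\le4\beta$. By (9), the excluded part of the segment has length at most $4sN=\beta/5$. So a suitable $p_i$ exists.

*Step 3. The new family.* For $i\in I$ define

$$\omega_i(x)=L\,(R_i-|x-x_i|)_+,$$

$$\psi_i(q)=\min\Big\{1,\frac{(|q-p_i|-r)_+}r\Big\},\qquad\chi_i(q)=\min\Big\{1,\frac{2(s-|q-p_i|)_+}s\Big\}.$$

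On $\Omega$ put

$$g_i=\max\{u_q-\psi_i(q)\,\omega_i:\ q\in\Lambda,\ |q-p_i|\le2r\},$$

$$v_i=f-H_r(\cdot,p_i),\qquad m_i=\min\{\omega_i,(v_i-g_i)_+\}.$$

The maximum is over a finite set. This set is nonempty, because by (c) every point of $\mathbb R^n$ is within $K\alpha$ of $\Lambda$. Finally set

$$c_i(x,q)=\chi_i(q)\big(m_i(x)-\psi_i(q)\,\omega_i(x)\big),\qquad\tilde u_q=u_q+\sum_{i\in I}c_i(\cdot,q).$$

The function $c_i$ vanishes outside the $i$-th box, so at each $(x,q)$ at most one term of the sum is nonzero. Its effect is to raise the functions with indices close to $p_i$ and to lower those in a surrounding annulus.

We first check that $\tilde u_q\le f$. Let $(x,q)$ lie in the $i$-th box. If $|q-p_i|>2r$, then $\psi_i(q)=1$ and $c_i(x,q)\le0$. Otherwise $\chi_i(q)=1$, and

$$\tilde u_q(x)\le g_i(x)+m_i(x)\le\max\{g_i(x),v_i(x)\}\le f(x).$$

Next, $g_i-\langle p_i,\cdot\rangle$ has Lipschitz constant at most $2r+K\alpha+L\le4r$, and $v_i-\langle p_i,\cdot\rangle$ has Lipschitz constant at most $r$. Thus $\operatorname{Lip}m_i\le5r$ and $\operatorname{Lip}c_i(\cdot,q)\le6r$. The functions $\chi_i$ and $\chi_i\psi_i$ have Lipschitz constants $2/s$ and $1/r$, whence

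$$\operatorname{Lip}\big(c_i(\cdot,q)-c_i(\cdot,q')\big)\le\Big(\frac{10r}s+\frac Lr\Big)|q-q'|=\frac\nu4|q-q'|.$$

The four points $(x,q)$, $(x,q')$, $(x',q)$, $(x',q')$ meet at most four boxes. So the new family satisfies (b) with $\mu+\nu$. Two points meet at most two boxes, so

$$\operatorname{Lip}(\tilde u_q-\langle q,\cdot\rangle)\le K\alpha+12r\le\beta .$$

This proves (a).

*Step 4. Property (c).* Let $y\in\Omega$, let $D$ be a $k$-disc of radius $\beta$ attached to $w$, and put $\gamma=H(y,D)$.

*Case 1: $\gamma\ge t_w(y)/10$.* Let $\Delta$ realize $t_w(y)$. For $p\in D$, the set $\Delta_p=(1-\theta)p+\theta\Delta$ is a $(k+1)$-disc of radius $\alpha$ in $W_w$. By convexity, $H(y,\Delta_p)\le10\gamma$. As $p$ runs over a diameter of $D$, the center of $\Delta_p$ runs over a segment of length at least $\beta$.

By (9), at most $N$ indices $j$ satisfy both $y\in B_j$ and $B(p_j,2s)\cap W_w\ne\emptyset$. Since $4sN<\beta$, we can choose $p$ so that the center of $\Delta_p$ is at distance at least $2s$ from every $p_j$ with $y\in B_j$.

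Property (c) of the old family gives $q\in\Lambda$ within $K\alpha\le s$ of that center, with $f(y)-u_q(y)\le10K\gamma$. The point $(y,q)$ lies in no box, so $\tilde u_q(y)=u_q(y)$. Moreover $q$ is within $3\beta$ of the center of $D$, as required.

*Case 2: $\gamma<t_w(y)/10$.* Now $y\in E_w$, so there is $i\in I$ with $w_i=w$ and $|y-x_i|\le R_i/2$. By (8), $t_w(y)\le2t_i$, hence $\gamma<t_i/5$. Also $5\beta|y-x_i|\le t_i/40$. Using (7) in both directions, we get

$$|H(x_i,q)-H(y,q)|\le t_i/4\qquad(q\in W_w). \tag{11}$$

By (10), (11) and convexity, $H(x_i,\cdot)<t_i$ on the convex hull of $D\cup\{p_i\}$, which is a subset of $W_w$. By the definition of $t_i$, this hull contains no $(k+1)$-disc of radius $\rho$.

Let $p'$ be the orthogonal projection of $p_i$ onto the affine hull of $D$. It lies within $3\beta/8$ of the center of $D$, so $D$ contains the $k$-disc of radius $3\rho$ centered at $p'$. If $|p_i-p'|\ge3\rho$, the convex hull would contain a right cone with this base and with height $3\rho$. That cone contains a $(k+1)$-disc of radius $3\rho/(1+\sqrt2)>\rho$, which is impossible. Therefore

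$$p'\in D,\qquad|p_i-p'|<3\rho .$$

Since $3\rho\le r-2$, Lemma 5(iii) gives

$$v_i(y)\ge f(y)-\gamma . \tag{12}$$

Let $\Delta$ realize $t_i$. By (11), $H(y,\Delta)\le2t_i$. The $(k+1)$-disc $(1-\theta)p'+\theta\Delta$ has radius $\alpha$, its center is within $4\theta\beta\le\rho$ of $p'$, and $H(y,\cdot)\le\gamma+2\theta t_i$ on it. Property (c) of the old family gives $q_0\in\Lambda$ with

$$|q_0-p_i|\le K\alpha+\rho+3\rho\le r,\qquad f(y)-u_{q_0}(y)\le K\gamma+2K\theta t_i .$$

By (6),

$$2K\theta t_i=200K\theta\beta R_i\le LR_i/2\le\omega_i(y).$$

Since $\psi_i(q_0)=0$, it follows that

$$g_i(y)+\omega_i(y)\ge f(y)-K\gamma . \tag{13}$$

Let $q$ attain the maximum defining $g_i(y)$. Then $(y,q)$ lies in the $i$-th box and $\chi_i(q)=1$. By (12) and (13),

$$\tilde u_q(y)=g_i(y)+m_i(y)\ge\min\{g_i(y)+\omega_i(y),\,v_i(y)\}\ge f(y)-K\gamma .$$

Finally, $q$ is within $2r+3\beta/8\le\beta$ of the center of $D$. $\square$

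**Proof of Theorem 3.** An affine function plus an $a$-Lipschitz function is $2a$-convex, and maxima preserve this property. This proves the converse.

For the direct assertion we may assume $\varepsilon=1$. Indeed, multiplying $f$, the indices $q$ and the functions $h_q$ by the same positive number does not change $\eta$. Take $\nu=\eta/n$, and first work on a set $\Omega$ as above.

The family $u_q=f-H(\cdot,q)$, $q\in\Lambda$, is of type $(n,2\sqrt n/\nu,1,\nu)$. Property (a) is Lemma 5(ii). Property (b) holds because distinct points of $\Lambda$ are at least $4/\nu$ apart. Property (c) holds because every closed ball of radius $2\sqrt n/\nu$ meets $\Lambda$.

Applying Proposition 7 exactly $n-1$ times, we obtain a family $(u_q)$ of type $(1,\alpha,K,\eta)$ with

$$b:=K\alpha\le C_n'\,\eta^{\,2-3n}.$$

By (a), $f(y)\ge u_q(x)+\langle q,y-x\rangle-b|y-x|$ for $x,y\in\Omega$. Hence

$$H_b(x,q)\le f(x)-u_q(x). \tag{14}$$

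The left side tends to $+\infty$ as $|q|\to\infty$, locally uniformly for $x\in\operatorname{int}\Omega$. So $e=\min_{q\in\Lambda}(f-u_q)$ is nonnegative and locally Lipschitz on $\operatorname{int}\Omega$. We claim that $\operatorname{Lip}e\le6b$.

Let $x$ be an interior point where $f$ and $e$ are differentiable. If $e(x)=0$, then $\nabla e(x)=0$. Suppose $e(x)>0$, and let $q$ attain the minimum at $x$. By (14) and Lemma 5(v), there is $p$ with $|p-q|\le b$ and $H(x,p)\le e(x)$. Also $H(x,\nabla f(x))=0$.

Suppose $|p-\nabla f(x)|\ge4b$, and let $D$ be the segment of length $2\alpha$ that starts at $\nabla f(x)$ and points towards $p$. Convexity gives $H(x,D)\le e(x)/(2K)$. Then (c) gives $e(x)\le e(x)/2$, a contradiction. Thus $|q-\nabla f(x)|\le5b$.

Since $f-e\ge u_q$ with equality at $x$, we also have $|\nabla(f-e)(x)-q|\le b$. Therefore $|\nabla e(x)|\le6b$. This holds almost everywhere on a convex open set, and the claim follows.

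The functions $h_q+e$ now form a $(7b,\eta)$-decomposition of $f$ on $\operatorname{int}\Omega$. The number $a=7b$ does not depend on $\Omega$.

Note that in any $(a,\eta)$-decomposition, an index $q$ attaining the maximum at $x$ satisfies

$$f(y)\ge f(x)+\langle q,y-x\rangle-a|y-x| \tag{15}$$

throughout the domain. By Fermat's rule and the sum rule, $\operatorname{dist}(q,\partial f(x))\le a$.

To pass to $U$, choose compact convex sets $\Omega_j\subset U$ whose interiors increase to $U$. Let $(h_q^j)_{q\in\Lambda}$ be the corresponding decompositions. These functions are $a$-Lipschitz and bounded above by $f-\langle q,\cdot\rangle$. After a diagonal extraction, each sequence $(h^j_q)_j$ converges locally uniformly either to a finite function $h_q$ or to $-\infty$. Let $Q$ be the set of indices of the first kind.

Conditions (3) and the inequalities $\langle q,\cdot\rangle+h_q\le f$ pass to the limit. For fixed $x$, all maximizing indices lie in the finite set $\Lambda\cap(\partial f(x)+\overline B(0,a))$. One of them occurs for infinitely many $j$, so it belongs to $Q$ and gives equality in (2). Local finiteness follows in the same way, since $\partial f$ is bounded on compact sets. $\square$

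Páles' theorem also covers $\delta>0$, where a bounded term appears as in the theorem of Hyers & Ulam [9]. So does the present one.

**Corollary 8** *Let $f:U\to\mathbb R$ be $(\varepsilon,\delta)$-convex with $\varepsilon>0$ and $\delta\ge0$. There is a function $g$ with $0\le f-g\le n\delta$ which has a $(2nC_n\eta^{2-3n}\varepsilon,\eta)$-decomposition for every $\eta\in(0,1)$.*

**Proof.** Let $g(x)$ be the infimum of $\sum_i\lambda_i\big(f(x_i)+n\varepsilon|x_i-x|\big)$ over all finite convex combinations $x=\sum_i\lambda_ix_i$ in $U$. By Carathéodory's theorem ([18, Corollary 17.1.5]), $n+1$ points suffice. Lemma 4(i) then gives $f-n\delta\le g\le f$.

Mixing a combination for $x$ and one for $y$ with weights $t$ and $1-t$ produces a combination for $tx+(1-t)y$. By the triangle inequality, the additional cost is at most $2n\varepsilon t(1-t)|x-y|$. Thus $g$ is $2n\varepsilon$-convex, and Theorem 3 applies. $\square$

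## 3 Almost monotone maps and lower-C¹ functions

We now pass from the function to its gradient.

**Theorem 9** *Let $f:U\to\mathbb R$ be $\varepsilon$-convex with $\varepsilon>0$, let $0<\eta<1$, and put $a=C_n\eta^{2-3n}\varepsilon$. There is a map $S:U\to\mathbb R^n$, with finitely many values on each compact set, such that:*

*(i) $S$ is $\eta$-almost monotone.*

*(ii) $\operatorname{dist}(S(x),\partial f(x))\le a$ for every $x\in U$, and $|S(x)-\nabla f(x)|\le a$ wherever $f$ is differentiable.*

*(iii) $S$ has locally bounded variation. For every ball $\overline B(x_0,2r)\subset U$ and every $p\in\mathbb R^n$,*

$$|DS|\big(B(x_0,r)\big)\le\frac1{r\sqrt{1-\eta^2}}\int_{B(x_0,2r)}\big(|\nabla f-p|+a\big)\,dx .$$

**Proof.** Take the decomposition of Theorem 3 and write $u_q=\langle q,\cdot\rangle+h_q$. Enumerate $Q$, and let $S(x)$ be the first index attaining the maximum at $x$. Assertion (ii) follows from (15).

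Let $q=S(x)$ and $q'=S(y)$. Adding $u_q(x)\ge u_{q'}(x)$ and $u_{q'}(y)\ge u_q(y)$ gives

$$\langle q-q',x-y\rangle\ge(h_q-h_{q'})(y)-(h_q-h_{q'})(x)\ge-\eta|q-q'|\,|x-y|,$$

which is (i).

Since $\eta<1$, condition (3) shows that for $q\ne q'$ the set $\{u_q>u_{q'}\}$ is the part of $U$ above a Lipschitz graph in the direction $q-q'$. The set $\{u_q=u_{q'}\}$ lies on that graph. Locally and up to null sets, the level sets of $S$ are finite intersections of sets of the first kind, so they have locally finite perimeter. Hence $S$ has locally bounded variation, and

$$DS=(S^+-S^-)\otimes\xi\ \,\mathcal H^{n-1}|_J ,$$

where $J$ is the jump set and $\xi$ its unit normal ([1, Section 4.4]).

Fix a point of $J$ and put $d=S^+-S^-\neq0$. The sets $\{S=S^\pm\}$ have density one in the respective half-balls. Rescaling (4) at this point therefore gives

$$\langle d,v\rangle\ge-\eta|d|\,|v|\qquad\text{whenever }\langle v,\xi\rangle\ge0 .$$

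The vector $v=-d$ violates this inequality, so $\langle d,\xi\rangle>0$. Taking for $-v$ the component of $d$ orthogonal to $\xi$ shows that this component has length at most $\eta|d|$. Thus $\langle d,\xi\rangle\ge\sqrt{1-\eta^2}\,|d|$, that is,

$$\operatorname{div}S\ge\sqrt{1-\eta^2}\;|DS|$$

as measures.

Test this inequality with a nonnegative $(1/r)$-Lipschitz function equal to $1$ on $B(x_0,r)$ and to $0$ outside $B(x_0,2r)$. Since $\operatorname{div}S=\operatorname{div}(S-p)$, integration by parts and (ii) give (iii). $\square$

The arguments for (i) and (ii) apply to any $(a,\eta)$-decomposition with $0\le\eta<1$ and to any choice of maximizing indices. We use this below.

**Corollary 10** *Let $f$ be Lipschitz near $x_0\in\mathbb R^n$. The following are equivalent:*

*(i) $f$ is approximately convex at $x_0$.*

*(ii) For all $a>0$ and $\eta\in(0,1)$, the function $f$ has an $(a,\eta)$-decomposition with finite $Q$ on some ball around $x_0$.*

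*(iii) For all $a>0$ and $\eta\in(0,1)$, on some ball around $x_0$ there is an $\eta$-almost monotone map $S$ with finite range such that $|\nabla f-S|\le a$ almost everywhere.*

*In particular, a locally Lipschitz function on an open subset of $\mathbb R^n$ is lower-$C^1$ if and only if (ii), or equivalently (iii), holds at every point.*

**Proof.** (i)$\Rightarrow$(ii). Apply Theorem 3 on a ball where $f$ is $\varepsilon$-convex, with $\varepsilon$ sufficiently small. Pass to a smaller concentric ball and discard the indices that never attain the maximum there.

(ii)$\Rightarrow$(iii). Choose a maximizing index at each point.

(iii)$\Rightarrow$(i). Let $M$ be a Lipschitz constant of $f$ near $x_0$. For $x,y$ in a subset of full measure of a small ball,

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge-\big(2a+2\eta(M+a)\big)|x-y|.$$

By the gradient formula [3, Theorem 2.5.1], the same inequality holds for all Clarke subgradients at points of that ball. As $a$ and $\eta$ are arbitrary, $\partial f$ is submonotone at $x_0$. By [4, Theorem 2], this is equivalent to (i).

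The last assertion follows from the identification of lower-$C^1$ functions with locally Lipschitz approximately convex functions ([4, Corollary 3]). $\square$

**Remark 11** *(i) Inequality (4) gives*

$$|x-y+\lambda(S(x)-S(y))|\ge\sqrt{1-\eta^2}\,|x-y|\qquad(\lambda>0).$$

*Thus all resolvents $(I+\lambda S)^{-1}$ are single-valued and $(1-\eta^2)^{-1/2}$-Lipschitz on their domains. No maximality is asserted, and these domains need not be all of $\mathbb R^n$.*

*(ii) The proof uses both the potential $f$ and the finite dimension. It does not cover submonotone operators that are not subdifferentials. We do not know whether Theorem 3 has an analogue in Hilbert space.*

## 4 The parameter η cannot be removed

In this section $n\ge2$, and subscripts $1,2$ on vectors denote coordinates. Both examples rest on the fact that a jump of an almost monotone map across a smooth curve is almost normal to the curve.

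**Lemma 12** *Let $\varphi\in C^1(\mathbb R)$ and $M>0$, and put*

$$z(t)=(t,\varphi(t),0,\dots,0),\qquad\zeta(t)=(-\varphi'(t),1,0,\dots,0).$$

*Let $f(x)=M|x_2-\varphi(x_1)|$ on an open set $V$. Suppose that $S:V\to\mathbb R^n$ satisfies (4) and that $|S-\nabla f|\le a$ almost everywhere.*

*Then, whenever $z(t)\in V$, there are vectors $\sigma^\pm(t)$ such that $(z(t),\sigma^\pm(t))$ lie in the closure of the graph of $S$, and*

$$|\sigma^\pm(t)\mp M\zeta(t)|\le a,\qquad|\langle d(t),z'(t)\rangle|\le\eta\,|d(t)|\,|z'(t)|, \tag{16}$$

*where $d=\sigma^+-\sigma^-$.*

**Proof.** Cluster values of $S$ from the two sides of the hypersurface $x_2=\varphi(x_1)$ provide vectors $\sigma^\pm(t)$ satisfying the first inequality. Note that (4) persists on the closure of the graph.

For each ball $B$ of a countable base of $\mathbb R^n$, the set $\{t:\sigma^-(t)\in B\}$ has only countably many points isolated from one side. So, outside a countable set, each $t$ is approached from either side by points $t'$ with $\sigma^-(t')\to\sigma^-(t)$. For such $t$, apply (4) to $(z(t'),\sigma^-(t'))$ and $(z(t),\sigma^+(t))$, and divide by $|t'-t|$. The two one-sided limits give the second inequality.

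At an exceptional $t$, replace $(\sigma^+(t),\sigma^-(t))$ by a cluster value of these pairs along nonexceptional parameters tending to $t$. $\square$

**Examples**

**1.** *Let $\varphi(t)=t^3\sin(1/t)$, with $\varphi(0)=0$. The lower-$C^1$ function $f(x)=|x_2-\varphi(x_1)|$ is not the sum of a convex function and an $a$-Lipschitz function with $a<1$ on any ball around $0$.*

Otherwise Lemma 12 applies with $M=1$ and $\eta=0$. For $t_j=1/(j\pi)$ we have $\varphi(t_j)=0$ and $\varphi'(t_j)=(-1)^{j+1}t_j$. The points $z(t_j)$ lie on the first axis, so for large $j$ the bounded sequences $\sigma_1^\pm(t_j)$ are monotone. Hence the sequence $d_1(t_j)$ has finite variation.

On the other hand, (16) gives

$$d_1(t_j)=(-1)^jt_j\,d_2(t_j),\qquad d_2(t_j)\ge2-2a>0.$$

Since $\sum t_j=\infty$, this is a contradiction.

**2.** *There is a $2$-convex function on $\mathbb R^n$ that has no $(a,\eta)$-decomposition with $0\le\eta\le1/25$ and $40a\eta\le1$. In particular, it is not the sum of a convex function and a Lipschitz function.*

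Put $b_0=0$ and $b_j=b_{j-1}+5j(2j-1)$, and define

$$\ell_j(x)=j^2x_2-b_j+(-1)^j\sin x_1,\qquad f=\max_{j\ge0}\ell_j .$$

With $M_j=j-\frac12$ and $\varphi_j(t)=5j-(-1)^jM_j^{-1}\sin t$, we have

$$\ell_j(x)-\ell_{j-1}(x)=2M_j\big(x_2-\varphi_j(x_1)\big).$$

Since $\varphi_1<\varphi_2<\cdots$ and $\varphi_j\to\infty$, the maximum exists. Each $\ell_j$ is affine plus $1$-Lipschitz, so $f$ is $2$-convex. Near the hypersurface $x_2=\varphi_j(x_1)$, the function $f$ equals $M_j|x_2-\varphi_j(x_1)|$ plus an affine function.

Suppose that a decomposition as above exists. Choose an odd $j\ge3$ such that $M=M_j$ satisfies

$$2a\le M,\qquad10\eta M\le1 .$$

This is clearly possible if $\eta=0$. If $\eta>0$, the interval $[1/(20\eta),1/(10\eta)]$ contains one of the numbers $\frac52,\frac92,\frac{13}2,\dots$, and any such number will do.

After subtracting the affine function, apply Lemma 12 at the parameters $m\pi$, $m\in\mathbb Z$. The points $z(m\pi)$ lie on a line parallel to the first axis, and $M\zeta(m\pi)=((-1)^{m+1},M,0,\dots,0)$. Consecutive values of $\sigma^+$, and likewise of $\sigma^-$, differ by at most $2+2a\le2M$. By (4),

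$$A_m^\pm:=\sigma_1^\pm((m+1)\pi)-\sigma_1^\pm(m\pi)\ge-2\eta M\ge-\tfrac15 .$$

At these parameters $d_2\ge M$ and $|d|\,|z'|\le4M$. So (16) gives $(-1)^{m+1}d_1(m\pi)\ge1-\frac25$. Consequently $|A_m^+-A_m^-|\ge\frac65$, and therefore $A_m^++A_m^-\ge\frac45$ for every $m$. This is impossible, since $|\sigma_1^\pm(m\pi)|\le1+a$.

For $n\ge2$ and small $\eta$, the best ratio $a/\varepsilon$ in Theorem 3 thus lies between $1/(80\eta)$ and $C_n\eta^{2-3n}$. Its exact order remains to be determined.
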